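# The Price of Border Points — Tight Bounds for Trees and k-Center under the Euclidean DBSCAN-Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The density-connectivity distance (dc-dist) of Beer et al. stores all DBSCAN\* clusterings in one tree with $n$ leaves, on which $k$-center can be solved exactly. Their *DBSCAN-distance* extends it to border points but is not an ultrametric. We determine how far these two advantages survive on Euclidean data.

First, we allow a point to occupy several leaves and ask for a tree that represents the DBSCAN-distance within a fixed factor $c$. In the worst case over the dimension and the density parameter $\mu$, the optimal number of leaves is $\Theta(n^2)$ for $c\le 2/\sqrt3$, $\Theta(n^{3/2})$ for $2/\sqrt3<c\le\sqrt2$, and $\Theta(n)$ for $c>\sqrt2$. More precisely, we determine it up to an absolute constant for all $2\le\mu\le n/2$ and $1\le c\le 2$.

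Second, $k$-center under the DBSCAN-distance is solvable in polynomial time for $\mu\le4$ and has a $\sqrt3$-approximation for every $\mu$. For every fixed $\mu\ge5$, any smaller factor is NP-hard, even in the plane.

**KEYWORDS:** density-based clustering, border points, ultrametric, lower bounds, $k$-center

## 1 INTRODUCTION

DBSCAN [8] forms clusters by connecting core points and then attaching the border points around them. Hierarchical treatments usually omit the second step and study DBSCAN\* [4]. For this variant, Beer et al. [3] showed that one ultrametric, the dc-dist, encodes the clusterings for all radii $\varepsilon$. It is stored in a tree with $n$ leaves, all its values are computable in $\tilde O(n^2)$ time, and $k$-center under it can be solved optimally. Draganov et al. [6] later extended the last property to $k$-median and $k$-means in arbitrary ultrametrics.

To cover the original algorithm, Beer et al. also introduced the DBSCAN-distance: the first radius at which two points share a cluster, border points included. They proved that it is a metric, and their DBSCAN objective carries over to it. However, it is not an ultrametric, so the results above do not apply. The dc-dist approximates it within a factor of 2. We ask what it costs to do better.

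Our main result answers this question for trees. A border point can lie in several clusters, so we let it occupy several leaves. The worst-case number of leaves then turns out to have two phase transitions:

| Fixed distortion $c$ | Leaves (worst case over $\mu$ and the dimension) |
|---|---|
| $1\le c\le 2/\sqrt3$ | $\Theta(n^2)$ |
| $2/\sqrt3<c\le\sqrt2$ | $\Theta(n^{3/2})$ |
| $\sqrt2<c\le 2$ | $\Theta(n)$ |

The transition at $\sqrt2$ is the usual one for packing points in a ball. The middle regime is caused by the density condition. Suppose a border point is close to $t$ well-separated core points. Each of them needs $t$ neighbors that the border point does not have. Above $2/\sqrt3$, each such neighbor can serve only a bounded number of the core points, which forces $t=O(\sqrt n)$. We construct datasets in which a constant fraction of the points attain this bound at once.

We then turn to $k$-center. A center on a border point serves several clusters, and this turns an easy problem into an NP-hard one. Altogether, for Euclidean data, we:

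- determine the optimal tree size up to an absolute constant for all $2\le\mu\le n/2$ and $1\le c\le2$ (Theorem 3.1).
- obtain the same bounds for listing the overlapping clusters of approximate DBSCAN at one radius (Corollary 3.7), and the exact leading constant for trees in fixed dimension when $\mu$ is unrestricted (Theorem 3.8).
- show that, unless P = NP, $\sqrt3$ is the best approximation factor for $k$-center for all fixed $\mu\ge5$ and $d\ge2$, while the remaining cases are polynomial (Theorems 4.2 and 4.3).
- show that computing all DBSCAN-distances from a distance matrix, for unrestricted $\mu$ and $d$, is equivalent to the (min, max) matrix product (Proposition 5.1).

## 2 TREES FOR THE DBSCAN-DISTANCE

**Notation.** A dataset $\mathcal X$ consists of $n$ distinct points in $\mathbb R^d$, and $\mu$ (*minPts*) is an integer with $2\le\mu\le n$. Let $B(p,\varepsilon)=\{x\in\mathcal X:\|x-p\|\le\varepsilon\}$. The core distance $d_{core}(p)$ is the least $\varepsilon$ with $|B(p,\varepsilon)|\ge\mu$, and $p$ is *$\varepsilon$-core* if $d_{core}(p)\le\varepsilon$. We write $x_+=\max(x,0)$ and set $x/0=\infty$ for $x>0$.

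### 2.1 The DBSCAN-Distance

**Definition 2.1. Components, clusters and noise**
Join two $\varepsilon$-core points if their distance is at most $\varepsilon$. The connected components of this graph are the *$\varepsilon$-components*. The *$\varepsilon$-cluster* of a component $Q$ is $Q^+=\bigcup_{a\in Q}B(a,\varepsilon)$. A point in no $\varepsilon$-cluster is *$\varepsilon$-noise*.

These are the clusters defined in [8], and they may overlap in border points.

**Definition 2.2. DBSCAN-distance**
For $p\ne q$, $d_{db}(p,q)$ is the least $\varepsilon$ such that some $\varepsilon$-cluster contains both $p$ and $q$. We set $d_{db}(p,p)=0$.

This is the characterization given in Sec. 3.2 of [3] and used in its Appendix E.

**Definition 2.3. Tree representation**
A *tree* for $\mathcal X$ is a finite ultrametric space $(L,h)$ whose elements, the *leaves*, are each labeled with a point of $\mathcal X$. Every point must label at least one leaf. Put
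$$d_T(p,q)=\min\{h(x,y): x\text{ is labeled }p,\ y\text{ is labeled }q\}.$$
The tree has *distortion $c$* if $d_{db}\le d_T\le c\cdot d_{db}$. Its *size* is $|L|$.

Equivalently, $h(x,y)$ is the height of the lowest common ancestor of $x$ and $y$ in a dendrogram. Taking the minimum over several dendrograms is a special case, since they can be joined under a high root.

### 2.2 Properties

Two facts follow directly from Def. 2.1.

- **(F1)** An $\varepsilon$-core point lies in exactly one $\varepsilon$-cluster, that of its own component.
- **(F2)** If $\varepsilon\le\varepsilon'$, each $\varepsilon$-component lies in an $\varepsilon'$-component, and their clusters are nested in the same way.

Let $u(a,b)$ be the least $\varepsilon$ for which $a$ and $b$ share an $\varepsilon$-component. For $a\ne b$ this is the dc-dist, and $u(a,a)=d_{core}(a)$ as in [6]. We have $u(a,b)\le\max(u(a,x),u(x,b))$ for all $x$, and
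$$\max(d_{core}(a),d_{core}(b))\le u(a,b)\le\max(\|a-b\|,d_{core}(a),d_{core}(b)).\tag{1}$$
Let $r_p(a)=\max(\|p-a\|,d_{core}(a))>0$ be the reachability distance of OPTICS [1]. For $p\ne q$, Def. 2.2 reads
$$d_{db}(p,q)=\min_{a,b\in\mathcal X}\max\big(r_p(a),\,u(a,b),\,r_q(b)\big).\tag{2}$$
Every point of an $\varepsilon$-cluster is $2\varepsilon$-core, so the whole cluster lies in one $2\varepsilon$-component. Hence the dendrogram of the dc-dist is a tree of size $n$ and distortion 2.

## 3 THE SIZE OF THE DBSCAN HIERARCHY

For $1\le c\le2$, define
$$\gamma=\Big(c^2-\frac43\Big)_+,\qquad \tau=\min\left\{\mu,\ \sqrt{\frac n\gamma},\ \frac1{(c^2-2)_+}\right\}.$$
Note that $\gamma\le8/3$ and $\tau\ge1/2$.

**Theorem 3.1.** *Let $1\le c\le2$ and $2\le\mu\le n$.*

1. *Every Euclidean dataset of $n$ points has a tree of distortion $c$ with at most $4\tau$ leaves per point. It can be built from the distance matrix in $O(n^2\log n)$ time.*
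2. *If $\mu\le n/2$, there is a Euclidean dataset of $n$ points for which every tree of distortion $c$ has size at least $n\tau/128$.*

The table in Sec. 1 follows by taking $\mu=\lfloor n/2\rfloor$ in part 2. For the exponent $3/2$, it already suffices that $\mu$ is of order $\sqrt n$. For constant $\mu$, part 1 gives an exact tree of linear size.

### 3.1 Building the Tree

We give each point a set of *anchors*, and one leaf per anchor.

> **Algorithm 1: Anchors**
> **Input:** point $p$; distortion $c$
> **Output:** anchor set $A_p$
>
> 1. Set $A_p\leftarrow\emptyset$.
> 2. For each $a\in\mathcal X$, in nondecreasing order of $r_p(a)$: add $a$ to $A_p$ if $u(a,a')>c\cdot r_p(a)$ for all $a'\in A_p$.

The output has the following property:
$$\text{for every }a\in\mathcal X\text{ there is }a'\in A_p\text{ with }r_p(a')\le r_p(a)\text{ and }u(a,a')\le c\cdot r_p(a).\tag{3}$$
If $a$ was rejected, take the anchor that caused the rejection. Otherwise take $a'=a$.

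Let $L=\{(p,a):p\in\mathcal X,\ a\in A_p\}$, where $(p,a)$ is labeled $p$. For distinct leaves, put
$$h\big((p,a),(q,b)\big)=\max\big(r_p(a),u(a,b),r_q(b)\big).$$

**Lemma 3.2.** *$(L,h)$ is a tree of distortion $c$.*

*Proof.* The function $h$ inherits the strong triangle inequality from $u$, and $d_T\ge d_{db}$ by (2). Now let $a,b$ attain the minimum $\varepsilon=d_{db}(p,q)$ in (2). Choose $a'\in A_p$ and $b'\in A_q$ by (3). Then $r_p(a'),r_q(b')\le\varepsilon$, and
$$u(a',b')\le\max\big(u(a',a),u(a,b),u(b,b')\big)\le c\varepsilon.$$
Thus $d_T(p,q)\le c\varepsilon$. □

To count anchors, we use the averaging argument behind Rankin's simplex bound [15], with unequal radii.

**Lemma 3.3.** *Let $s\ge2$ and $r_1,\dots,r_s>0$. Suppose the Euclidean points $z,x_1,\dots,x_s$ satisfy $\|x_i-z\|^2\le\beta r_i^2$ for all $i$, and $\|x_i-x_j\|>c\max(r_i,r_j)$ for all $i\neq j$. Then $s(c^2-2\beta)<c^2$.*

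*Proof.* Put $R=\sum_i r_i^2$. Since $\max(r_i,r_j)^2\ge(r_i^2+r_j^2)/2$,
$$\frac{c^2(s-1)}2R<\sum_{i<j}\|x_i-x_j\|^2=s\sum_i\|x_i-z\|^2-\Big\|\sum_i(x_i-z)\Big\|^2\le s\beta R.$$
Dividing by $R/2$ gives the claim. □

**Lemma 3.4.** *Suppose $t=|A_p|\ge2$. Then (a) $t\le\mu-2$, (b) $t(c^2-2)<c^2$, and (c) $t^2\le 8n/(3\gamma)$.*

*Proof.* Let $a_1,\dots,a_t$ be the anchors in order of insertion. Put $r_i=r_p(a_i)$, so that $r_1\le\dots\le r_t$. For $i<j$ we have $u(a_i,a_j)>cr_j$, while both core distances are at most $r_j$. By (1),
$$\|a_i-a_j\|>c\max(r_i,r_j).\tag{4}$$
The strong triangle inequality through $p$, together with (1), gives $cr_t<u(a_1,a_t)\le\max(r_t,d_{core}(p))$. Hence
$$d_{core}(p)>cr_t.\tag{5}$$

(a) Let $I=\{x\in\mathcal X:\|x-p\|<d_{core}(p)\}$, so $|I|\le\mu-1$. By (5), $I$ contains all anchors. It also contains $p$, which is not an anchor because $r_p(p)=d_{core}(p)>r_t$.

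(b) Apply Lemma 3.3 to the anchors with $z=p$ and $\beta=1$.

(c) We may assume $\gamma>0$. The ball $B_i=B(a_i,r_i)$ has at least $\mu$ points. By (4) it misses the other $t-1$ anchors, all of which lie in $I$. Therefore $|B_i\cap I|\le\mu-t$, and
$$|B_i\setminus I|\ge t.\tag{6}$$

Now fix $x\in\mathcal X\setminus I$, and suppose it lies in $s$ of the balls $B_i$. By (5), $\|x-p\|>cr_t$. Let $z=(p+x)/2$. Whenever $x\in B_i$, the parallelogram law gives
$$\|a_i-z\|^2=\frac{\|a_i-p\|^2+\|a_i-x\|^2}2-\frac{\|x-p\|^2}4\le\Big(1-\frac{c^2}4\Big)r_i^2.$$
For $\beta=1-c^2/4$ we have $c^2-2\beta=3\gamma/2$. If $s\ge2$, Lemma 3.3 thus yields $s\le 2c^2/(3\gamma)\le8/(3\gamma)$. The bound $s\le 8/(3\gamma)$ also holds for $s\le1$, as $\gamma\le8/3$. Summing over $x$ and using (6),
$$t^2\le\sum_i|B_i\setminus I|\le \frac{8n}{3\gamma}.\qquad\square$$

*Proof of Theorem 3.1, part 1.* Lemma 3.2 gives the distortion. Lemma 3.4 and $\tau\ge1/2$ give $|A_p|\le4\tau$.

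The dc-dist dendrogram and the matrix of $u$ are obtained from a minimum spanning tree in $O(n^2\log n)$ time [3]. In a left-to-right order of the dendrogram's leaves, $u(a,\cdot)$ is nondecreasing as we move away from $a$ in either direction. Algorithm 1 therefore only needs to test the predecessor and the successor of $a$ among the current anchors. With a search tree, it takes $O(n\log n)$ time per point $p$.

Finally, $h$ is realized by attaching each leaf $(p,a)$ at height $r_p(a)$ to the upward path from $a$ in the dendrogram, extended above the root if necessary. Locating and sorting the at most $n^2$ attachment positions takes $O(n^2\log n)$ time. □

### 3.2 A Matching Lower Bound

Inequality (6) shows what a hard dataset must provide. Each anchor needs $t$ extra neighbors, and these must be shared between the anchors of different points to keep $n$ small. We arrange this by placing the core points on the edges of a complete bipartite multigraph.

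Let $M,N,K$ be positive integers. An *$(M,N,K)$-layout* consists of the following points in a Euclidean space:

- $M$ *heavy sites* and $N$ *light sites*;
- $K$ *connectors* for each pair of a heavy and a light site.

A connector and either of its two sites form a *near* pair. All other pairs are *far*. The layout has *gap $c$* if every far distance is strictly larger than $c$ times every near distance.

Given a layout with gap $c$, put $t=NK$ and let $\mu>t+MK$. Rescale the layout so that near distances are below 1 and far distances are above $c$. Keep each connector as one data point. Replace each heavy site by $\mu-t-1$ distinct *heavy points*, and each light site by $t$ distinct *light points*. Place them so close to their site that the strict inequalities persist and points of the same site are within distance 1. We call the result a *gadget*. Its number of points is
$$g=M(\mu-t-1)+Nt+Mt=M(\mu-1)+Nt.\tag{7}$$

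**Lemma 3.5.** *Suppose $\mathcal X$ contains a gadget, and all other points are at distance more than $c$ from it. For $1\le\varepsilon\le c$, the $\varepsilon$-core points of the gadget are exactly the connectors, and each is an $\varepsilon$-component by itself. In every tree of distortion $c$, each heavy point labels at least $t$ leaves.*

*Proof.* For these radii, the ball around a heavy point has $(\mu-t-1)+t=\mu-1$ points. The ball around a light point has $t+MK<\mu$ points. The ball around a connector has $1+(\mu-t-1)+t=\mu$ points. Connectors are more than $c$ apart, which proves the first claim. By (F1) and (F2), $d_{db}(a,a')>c$ for distinct connectors $a,a'$.

Let $p$ be a heavy point. Each of the $t$ connectors $a$ of its site satisfies $d_{db}(p,a)\le1$. So there are leaves $x_a$ labeled $p$ and $y_a$ labeled $a$ with $h(x_a,y_a)\le c$. If $x_a=x_{a'}$ for $a\ne a'$, then $h(y_a,y_{a'})\le c$. This gives $d_T(a,a')\le c<d_{db}(a,a')$, a contradiction. □

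The next lemma provides one layout for each phase transition.

**Lemma 3.6.** *An $(M,N,K)$-layout with gap $c$ exists in both of the following cases:*

1. *$K=1$, $M\le N$ and $c^2\le2+1/N$;*
2. *$K\ge4$ and $c^2\le4/3+1/(2K)$.*

*Proof.* Index the sites by $1,\dots,S$, where $S=M+N$. Let $e_1,\dots,e_S$ be orthonormal. Below, $i$ is a heavy index and $j$ is a light index.

(1) Put site $s$ at $o_s=e_s-\frac1S(e_1+\dots+e_S)$, and the connector of $(i,j)$ at $o_i+o_j$. Near pairs have squared distance $1-1/S$. The squared far distances are:

- $2$ between sites;
- $2$ or $4$ between connectors;
- $3-1/S$ between a connector and any other site.

The squared ratio of far to near distances is at least $2+2/(S-1)>2+1/N$.

(2) Put site $s$ at $o_s=\sqrt2e_s$. For each pair $(i,j)$, take a regular simplex $f_{ij1},\dots,f_{ijK}$ of side length 2 centered at the origin, so that $\|f_{ijl}\|^2=2-2/K$. Put these simplices in subspaces orthogonal to each other and to all $e_s$. The connectors of $(i,j)$ are the points $(o_i+o_j)/2+f_{ijl}$. Near pairs have squared distance $3-2/K$. The squared far distances are:

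- $4$ between sites, and between connectors of the same pair;
- at least $1+2(2-2/K)\ge4$ between connectors of different pairs;
- $5-2/K\ge4$ between a connector and any other site.

The squared ratio is at least $4/(3-2/K)>4/3+8/(9K)>c^2$. □

*Proof of Theorem 3.1, part 2.* Every tree has at least $n$ leaves, so we may assume $\tau\ge32$. Set
$$K=\begin{cases}1&\text{if }\gamma>1/8,\\ \left\lfloor\min\left(\frac1{2\gamma},\frac\tau8\right)\right\rfloor&\text{if }\gamma\le1/8,\end{cases}\qquad N=\Big\lfloor\frac\tau{8K}\Big\rfloor,\qquad t=NK,\qquad M=\Big\lceil\frac{Nt}\mu\Big\rceil.$$
As $K\le\tau/8$, we have $N\ge1$ and $\tau/16\le t\le\tau/8\le\mu/8$. It follows that $1\le M\le N$ and $t+MK\le2t<\mu$.

We check that a layout with gap $c$ exists and that $Nt\le n/8$. For the latter we use $Nt=t^2/K\le\tau^2/(64K)$.

- If $\gamma>1/8$, then $N\le\tau\le1/(c^2-2)_+$, so case 1 of Lemma 3.6 applies. Moreover $\tau^2\le n/\gamma<8n$, so $Nt\le n/8$.
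- If $\gamma\le1/8$, then $K\ge4$ and $\gamma\le1/(2K)$, so case 2 applies. Moreover $K\ge\min(1/(4\gamma),\tau/16)$, so $Nt\le\max(\gamma\tau^2/16,\tau/4)$. This is at most $n/8$, since $\gamma\tau^2\le n$ and $\tau\le\mu\le n/2$.

By the choice of $M$, we have $Nt\le M\mu\le Nt+\mu$. So (7) gives both $g\le\mu+2Nt\le n$ and $g\le2M\mu$. The gadget has $M(\mu-t-1)\ge M\mu/2\ge g/4$ heavy points.

Take $\lfloor n/g\rfloor$ copies of the gadget, far from each other, and add distant points until there are $n$ points. The copies contain at least $n/2$ points, hence at least $n/8$ heavy points. By Lemma 3.5, each of these labels at least $t\ge\tau/16$ leaves. □

The dimension can be made logarithmic. For fixed $c<c'\le 2$, build the dataset for $c'$. The Johnson–Lindenstrauss lemma [13] maps it to $O(\log n)$ dimensions without expanding any distance or shrinking any by more than a factor $c'/c$. The proof of Lemma 3.5 then applies with $c$. Thus $O(\log n)$ dimensions suffice for the bound $\Omega(n^2)$ when $c<2/\sqrt3$, and for $\Omega(n^{3/2})$ when $c<\sqrt2$.

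### 3.3 Approximate DBSCAN at a Single Radius

Call a family $\mathcal F$ of subsets of $\mathcal X$ a *$c$-sandwich at radius $\varepsilon$* if every $\varepsilon$-cluster lies in a member of $\mathcal F$, and every member lies in a $c\varepsilon$-cluster. This is the guarantee that Gan and Tao [11] prove for approximate DBSCAN. The size of $\mathcal F$ is $\sum_{F\in\mathcal F}|F|$.

**Corollary 3.7.** *Let $1\le c\le2$ and $2\le\mu\le n/2$. Every Euclidean dataset of $n$ points has a $c$-sandwich of size at most $4n\tau$ at every radius. For some such dataset, every $c$-sandwich at radius 1 has size at least $n\tau/128$.*

*Proof.* For each $c\varepsilon$-component $Q$, let $F_Q$ consist of the points $p$ that have an anchor $a\in Q$ with $r_p(a)\le\varepsilon$. Then $F_Q\subseteq Q^+$, and the total size is at most $\sum_p|A_p|\le4n\tau$. Let $P\subseteq Q$ be an $\varepsilon$-component and $p\in P^+$. Some $a\in P$ has $r_p(a)\le\varepsilon$, so (3) gives $p\in F_Q$. Hence $P^+\subseteq F_Q$.

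For the lower bound with $\tau<32$, take any dataset of diameter at most 1. Otherwise take the dataset of Theorem 3.1. The 1-cluster of each connector lies in some member of $\mathcal F$. By Lemma 3.5 and (F1), no member contains two connectors. So each heavy point lies in at least $t$ members. □

In particular, for $c\le\sqrt2$, explicitly listing such a clustering takes $\Omega(n^{3/2})$ time in the worst case over $\mu$ and $d$. This requires no complexity assumption. It does not apply to implementations that report only one cluster per border point.

### 3.4 Fixed Dimension

For $1\le c<2$, let $\kappa=\kappa_d(c)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than $c$.

**Theorem 3.8.** *For every $\mu$, every dataset in $\mathbb R^d$ has a tree of distortion $c$ with at most $\kappa$ leaves per point. For every $\mu\ge\kappa+2$, there is a dataset of $n=\mu-1+\kappa^2$ points in $\mathbb R^d$ such that, in every tree of distortion $c$, at least $n-\kappa^2-\kappa$ points label at least $\kappa$ leaves each.*

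*Proof.* Suppose $p$ has at least two anchors, and translate $p$ to the origin. By the proof of Lemma 3.4, no anchor equals $p$. Write $a_i=\lambda_iy_i$ with $\|y_i\|=1$ and $0<\lambda_i\le r_i$. If $i\ne j$ and $\lambda_i\le\lambda_j$, then (4) and convexity of the norm give
$$c<\Big\|\frac{\lambda_i}{\lambda_j}y_i-y_j\Big\|\le\max(1,\|y_i-y_j\|).$$
As $c\ge1$, we get $\|y_i-y_j\|>c$. Hence $|A_p|\le\kappa$.

Conversely, let $y_1,\dots,y_\kappa$ be unit vectors with pairwise distances greater than $c$. Put a heavy site at $0$, connectors at the $y_j$, and light sites at the $2y_j$. Near distances equal 1. Far distances exceed $c$, because $2>c$ and $\|2y_i-y_j\|^2=1+2\|y_i-y_j\|^2$. This is a $(1,\kappa,1)$-layout with gap $c$, so the claim follows from (7) and Lemma 3.5. □

In the plane, $\kappa_2(1)=5$. So the exact DBSCAN-distance needs $5n-O(1)$ leaves in the worst case over $\mu$, and $5n$ always suffice. On the line, $\kappa_1(c)=2$ for all $c<2$. So no ultrametric on $\mathcal X$ itself improves on the dc-dist's factor of 2 in the worst case, even for seven collinear points and $\mu=4$.

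## 4 SEPARATING k-CENTER FROM DBSCAN

For $C\subseteq\mathcal X$, let $\mathrm{cost}(C)=\max_{x\in\mathcal X}\min_{z\in C}d_{db}(x,z)$. The $k$-center problem asks to minimize this cost subject to $|C|\le k$. In this section, input coordinates are rational.

**Lemma 4.1.** *$\mathrm{cost}(C)\le\varepsilon$ if and only if $C$ contains every $\varepsilon$-noise point and meets every $\varepsilon$-cluster.*

*Proof.* Sufficiency is immediate. For necessity, (F2) shows that an $\varepsilon$-noise point has DBSCAN-distance greater than $\varepsilon$ from all other points, so it must be a center. Next, take an $\varepsilon$-cluster and a core point in it. This point is a center or shares an $\varepsilon$-cluster with one. By (F1), that center lies in the given cluster. □

The DBSCAN objective of [3] asks for the fewest sets of *diameter* at most $\varepsilon$ that cover the data, whereas $k$-center uses balls of *radius* $\varepsilon$. In an ultrametric, these are the same problem. Under $d_{db}$, the first still counts clusters and noise points, but Lemma 4.1 makes the second a hitting set problem. We approximate it with the edge-cover idea of Nagarajan, Schieber and Shachnai [14].

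> **Algorithm 2: Matching-$k$-Center**
> **Input:** dataset $\mathcal X$; $\mu$; $k\ge1$
> **Output:** at most $k$ centers
>
> For $r$ ranging over $0$ and the pairwise Euclidean distances, in increasing order:
>
> 1. Find a maximum matching in the intersection graph of the $r$-clusters.
> 2. Let $C_r$ consist of all $r$-noise points, one common point of each matched pair of clusters, and one point of each unmatched cluster.
> 3. If $|C_r|\le k$, return $C_r$.

**Theorem 4.2.** *On Euclidean data of any dimension, Algorithm 2 is a polynomial-time $\sqrt3$-approximation for $k$-center under the DBSCAN-distance. It is exact if $\mu\le4$ or $d=1$.*

*Proof.* The running time is clearly polynomial, and $\mathrm{cost}(C_r)\le r$ by Lemma 4.1. Let $C$ be an optimal solution, of cost $\varepsilon$. Put $r=\varepsilon$ if $\mu\le4$ or $d=1$, and $r=\sqrt3\varepsilon$ otherwise. At radius $r$, let there be $b$ noise points and $m$ clusters, and let $\nu$ be the size of a maximum matching. The clusters at $r$ equal those at the largest candidate radius not exceeding $r$. It therefore suffices to prove $b+m-\nu\le k$.

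To each $r$-component $Q$ we assign a center $z_Q\in C$ and a point $a_Q\in Q$ with $\|z_Q-a_Q\|\le\varepsilon$. Pick any $a\in Q$. If $a\in C$, set $z_Q=a_Q=a$. Otherwise, $a$ shares an $\varepsilon$-cluster $P^+$ with some center $z_Q$. By (F2), $P$ lies in an $r$-component whose cluster contains $a$. By (F1), this component is $Q$. We let $a_Q$ be a point of $P$ within distance $\varepsilon$ of $z_Q$.

We claim that no center $z$ is assigned three times. Otherwise, $B(z,\varepsilon)$ contains three $r$-core points from different $r$-components. Their pairwise distances exceed $r$. We rule this out in each case.

- Among three points of a Euclidean ball of radius $\varepsilon$, two are within distance $\sqrt3\varepsilon$. Indeed, by the identity in Lemma 3.3, their three squared distances sum to at most $9\varepsilon^2$.
- If $d=1$, two of the points lie on the same side of $z$, so they are within distance $\varepsilon$.
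- If $\mu\le4$, then $z$ lies in three $\varepsilon$-clusters, so it is not $\varepsilon$-core by (F1). It thus differs from the three points. But then $|B(z,\varepsilon)|\ge4\ge\mu$, so $z$ is $\varepsilon$-core.

The centers assigned twice define a matching of intersecting $r$-clusters. So at least $m-\nu$ distinct centers are assigned, and none of them is $r$-noise. The $b$ points that are $r$-noise are also $\varepsilon$-noise, so they belong to $C$. Hence $k\ge b+m-\nu$. □

Neither the factor nor the list of exact cases can be improved.

**Theorem 4.3.** *For all fixed $\mu\ge5$, $d\ge2$ and $1\le c<\sqrt3$, it is NP-hard to approximate $k$-center under the DBSCAN-distance in $\mathbb R^d$ within a factor $c$.*

The reduction turns the edges of a planar graph into clusters and its vertices into border points. The full proof is in Appendix A.

## 5 CALCULATING THE DBSCAN-DISTANCE

The remaining advantage of the dc-dist is its $\tilde O(n^2)$ running time. The *(min, max) product* of two matrices is given by $(A\star B)_{ij}=\min_l\max(A_{il},B_{lj})$.

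**Proposition 5.1.** *Suppose a Euclidean dataset of unrestricted dimension is given by its squared distances, and $\mu$ is part of the input. Computing all squared DBSCAN-distances reduces in $\tilde O(n^2)$ time to two $n\times n$ (min, max) products. Conversely, an $m\times m$ (min, max) product reduces in $\tilde O(m^2)$ time to computing them for $4m+1$ points.*

The proof is in Appendix B. The (min, max) product contains Boolean matrix multiplication as a special case. Extending the $\tilde O(n^2)$ bound to border points in this input model would therefore multiply Boolean matrices in $\tilde O(n^2)$ time.

## 6 RELATED WORK

We discuss work on density-connectivity (Sec. 6.1), on trees with repeated leaves (Sec. 6.2), and on the problems used in our reductions (Sec. 6.3).

### 6.1 Density-Connectivity

The closest work is that of Beer et al. [3], who introduced both distances studied here. The dendrogram of the dc-dist is the HDBSCAN hierarchy [4], and Draganov et al. [6] solve center-based clustering on it in sorting time. These tree algorithms rely on the strong triangle inequality. It is well known that a border point can belong to several clusters [5, 8, 11]. Gan and Tao [11] prove conditional time lower bounds for exact DBSCAN in fixed dimension, whereas Corollary 3.7 bounds the output size under their approximation guarantee. We know of no earlier bounds on tree representations of the DBSCAN-distance, or on the approximability of $k$-center under it beyond the factor 2 available in every metric.

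### 6.2 Trees with Repeated Leaves

Representing a point by several leaves goes back to the multi-embeddings of Bartal and Mendel [2]. The clan embeddings of Filtser and Le [10] achieve distortion $O(j)$ with $O(n^{1+1/j})$ leaves for any metric and any integer $j\ge1$. This is tight up to the constant in the distortion, so it does not resolve factors below 2. Clan embeddings also require a distinguished copy of each point. Def. 2.3 asks for less, so our lower bounds apply to clan embeddings into ultrametrics too. The angular argument in Theorem 3.8 is the one that bounds degrees in Euclidean minimum spanning trees [16].

### 6.3 k-Center and Bottleneck Products

Both techniques in Sec. 4 are adaptations. Nagarajan et al. [14] combine the three-point property of Euclidean balls with edge covers to approximate Euclidean $k$-supplier within $1+\sqrt3$. Feder and Greene [9] prove hardness of planar clustering by drawing vertex cover instances with three-way junctions. The bounds in these two papers do not match, but under the DBSCAN-distance the techniques meet at the same constant. Algorithms for the (min, max) product are given by Duan and Pettie [7] and, recently, by Uznański [18]. By Proposition 5.1, they apply to the DBSCAN-distance.

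## 7 CONCLUSION

We determined how far the tree representation and the $k$-center algorithm of the dc-dist extend to border points on Euclidean data. In the worst case over $\mu$ and the dimension, the tree size changes exponent exactly at distortions $2/\sqrt3$ and $\sqrt2$. For $\mu\ge5$ and $d\ge2$, the approximation threshold for $k$-center is $\sqrt3$, unless P = NP. One leaf per point always suffices only at distortion 2, which the dc-dist already achieves. Our size bounds concern trees and explicit cluster lists rather than arbitrary data structures. Finding the corresponding thresholds for other norms is a natural next step.

## A PROOF OF THEOREM 4.3

*Proof.* It suffices to treat $d=2$. We use two published results.

- Vertex cover is NP-hard on planar graphs of maximum degree 3 [12].
- A planar graph of maximum degree at most 4 can be drawn in polynomial time on an integer grid of polynomial size, such that vertices are distinct grid points and edges are grid paths that meet only at common endpoints [17].

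Take a planar graph $G=(V,E)$ of maximum degree 3 without isolated vertices. Draw it in this way and scale the drawing by 20. Fix a rational $\sigma$ with $c<2\sigma<\sqrt3$.

*Construction.* At each vertex $v$, choose local coordinates with origin $v$, rotated by a multiple of $90^\circ$ so that no edge leaves to the west. Inside the square $[-3,3]^2$, replace the initial piece of each incident edge by an isolated point, its *tip*, and a polygonal path:

| Direction | Tip | Path |
|---|---|---|
| east | $(1,0)$ | $(2\sigma,0),\ (3,0)$ |
| north | $(-\frac12,\sigma)$ | $(-1,2\sigma),\ (-1,3),\ (0,3)$ |
| south | $(-\frac12,-\sigma)$ | $(-1,-2\sigma),\ (-1,-3),\ (0,-3)$ |

Each edge $e$ now consists of two tips and a curve of length at least 14. Each tip is within distance 1 of its vertex. It is also within distance $\lambda=\max(2\sigma-1,\sqrt{1/4+\sigma^2})<1$ of the corresponding end of the curve.

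Place rational sample points along the curve, including both ends, at spacing at most $(1-\lambda)/\mu$. Let $W_e$ consist of these samples and the two tips. The dataset is $\mathcal X=V\cup\bigcup_eW_e$, and it can be constructed in polynomial time. Every point of $W_e$ has at least $\mu$ samples within distance 1, so it is 1-core. Moreover, $W_e$ is connected by steps of length at most 1.

*Separation.* We claim that:

1. each vertex is at distance at least $2\sigma$ from all other points except its own tips;
2. points of different sets $W_e$ are at distance at least $2\sigma$.

The square $[-5,5]^2$ around a vertex $v$ contains only $v$ and initial pieces of its incident edges. All their curve points satisfy $x\ge2\sigma$ or $|y|\ge2\sigma$, which proves claim 1.

For claim 2, first consider two points in this square. Northern points have $y\ge\sigma$ and southern points have $y\le-\sigma$, so these are at least $2\sigma$ apart. Eastern points have $x\ge1$ and $y=0$. A northern point has either $y\ge3$, or $x\le-1/2$ and $y\ge\sigma$. Its distance to an eastern point is therefore at least $\sqrt{9/4+\sigma^2}\ge2\sigma$, using $\sigma^2<3/4$. The southern case is symmetric.

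Now suppose two points of different edges are closer than $2\sigma<2$. If one lies in the square $[-3,3]^2$ of some vertex, then both lie in its square $[-5,5]^2$, which we have just excluded. Otherwise both lie on the original drawing, outside all these squares. There, different edges are at distance at least 3. This proves claim 2.

*The gap.* Let $1\le\varepsilon<2\sigma$. By claim 1, $|B(v,\varepsilon)|\le4<\mu$ for every vertex $v$, so no vertex is $\varepsilon$-core. By claim 2, the $\varepsilon$-components are exactly the sets $W_e$. The cluster of $e=\{v,w\}$ is $W_e\cup\{v,w\}$, and there is no noise.

By Lemma 4.1, a set of centers has cost at most $\varepsilon$ exactly when it meets all these clusters. A center in $W_e$ can be replaced by an endpoint of $e$. So cost $\varepsilon$ is achievable with $k$ centers exactly when $G$ has a vertex cover of size at most $k$. The optimal cost is thus at most 1 if such a cover exists, and at least $2\sigma>c$ otherwise. □

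## B PROOF OF PROPOSITION 5.1

*Proof.* Let $D$ be the matrix of squared Euclidean distances, and let $U_{ab}=u(a,b)^2$. The matrix $U$ is computable in $\tilde O(n^2)$ time. By (1) and (2), the off-diagonal entries of $D\star U\star D$ are the squared DBSCAN-distances.

Conversely, let $A$ and $B$ be $m\times m$ matrices. After sorting and replacing entries by their ranks, we may assume that all entries lie in $\{1,\dots,W-1\}$, where $W=2m^2+1$.

We use points $p_i,q_j,a_l$ for $1\le i,j,l\le m$, together with $m+1$ auxiliary points. Thus $n=4m+1$, and we set $\mu=m+2$. Define a symmetric matrix $w$ with zero diagonal by
$$w(p_i,a_l)=A_{il},\qquad w(a_l,q_j)=B_{lj},\qquad w(a_l,x)=0\ \text{ for auxiliary }x,$$
and let all other off-diagonal entries equal $W$.

The matrix $\frac12(nW\cdot \mathrm{Id}-w)$ is symmetric and strictly diagonally dominant with positive diagonal, so it is positive definite. It is therefore the Gram matrix of $n$ Euclidean points. Distinct points $x,y$ among them satisfy $\|x-y\|^2=nW+w(x,y)$.

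For $\varepsilon^2<nW$, there are no core points. Now let $nW\le\varepsilon^2<nW+W$. Each $a_l$ is core, because its ball contains itself and all auxiliary points. The ball of any other point contains at most that point and $a_1,\dots,a_m$, so the point is not core. The points $a_l$ are more than $\varepsilon$ apart. Hence the $\varepsilon$-clusters are exactly the balls of radius $\varepsilon$ around the $a_l$, and
$$d_{db}(p_i,q_j)^2=nW+\min_l\max(A_{il},B_{lj}).$$
Subtracting $nW$ and undoing the ranking gives $A\star B$. □
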